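# Period-Three Gaits and Self-Stabilization of the 3D Linear Inverted Pendulum by the Shape of the Switching Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(x_0,y_0)$-invariant gait of the 3D Linear Inverted Pendulum (LIP), each step starts from the same position relative to the stance foot and ends when the mass reaches a circle. This gait can self-synchronize, but its speed is only neutrally stable. We ask whether another switching curve can stabilize the speed, with no impact loss, clock or velocity feedback. For forward gaits that meet the curve transversally, the answer depends on the period. No gait of period one or two is asymptotically stable, whatever the curve. Every gait of period three or more with distinct switching points becomes asymptotically stable, with quadratic convergence, once the curve is tilted at three points. We also prove a semi-global result. Let $y_0>x_0$, and consider the synchronized gaits whose forward velocity at leg exchange exceeds $\omega y_0$, where $\omega$ is the pendulum frequency. Choose one of them, and any compact set of states that converge to this family under the circle. The circle can be changed in an arbitrarily small neighborhood of one point so that the whole set is attracted to a single period-three gait through the chosen velocity.

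## I. Introduction

The 3D LIP of Kajita et al. [1] is a common starting point for explaining why a walking gait is stable. Razavi, Bloch, Chevallereau and Grizzle [2] studied it under a stepping rule that uses positions only. They proved that the sagittal and frontal motions can self-synchronize, and that the kinetic energy is the same at every leg exchange. A push therefore changes the walking speed permanently.

Later work removes this neutrality by adding something to the model. Razavi et al. [3] introduce asymmetries such as energy loss at impact. Chevallereau et al. [4] show that the tangent to the switching curve decides whether a one-step gait self-synchronizes. They note that such a gait of the LIP cannot self-stabilize, and they obtain stability numerically by letting the height of the mass oscillate. Luo et al. [5] compare several switching conditions and obtain self-stabilization when the sagittal velocity is taken into account. Xiong and Ames [6] and Gong and Grizzle [7] place the foot by feedback of velocity or angular momentum.

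The question of this paper is whether any such addition is needed. We keep the model and the foot placement of [2], and we change only the switching curve. Neutrality turns out to be unavoidable for gaits that repeat after one or two steps, and avoidable for gaits that repeat after three. To our knowledge, these are the first asymptotically stable gaits of the 3D LIP obtained with fixed foot placement and switching on position alone. Under the hypotheses of Section III, they attract a prescribed compact set of states, which may cover an arbitrarily long interval of speeds.

Three earlier ideas are related to ours. Chevallereau et al. [8] found that one periodic motion can be stable or unstable depending on the constraints that induce it. Council et al. [9] shaped a touchdown event to obtain deadbeat hopping. Aeyels and Willems [10] showed that periodic output feedback can assign poles that constant feedback cannot. In our setting the stepping rule is time-invariant, and a periodic gain arises because the gait visits different parts of the curve.

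Section II defines the step map for a general switching curve, proves the results on periods, and gives an exact example. Section III constructs the curve that achieves semi-global stability. Section IV contains concluding remarks.

## II. Periodic Gaits of the 3D LIP with a General Switching Curve

In this section we study which periodic gaits can be stabilized by the choice of the switching curve.

### A. The Step Map

We scale time so that $\omega=1$. The horizontal position $p=(x,y)$ of the mass relative to the stance foot then satisfies $\ddot p=p$. Fix $x_0,y_0>0$ and set
$$p_0=(-x_0,y_0),\qquad p_*=(x_0,y_0),\qquad R=\operatorname{diag}(1,-1).$$
A vector is *positive* if both of its entries are. We write $u\times v=u_1v_2-u_2v_1$. Note that $Ru\times v>0$ whenever $u$ and $v$ are positive.

**Definition 1.** (Step) A *switching curve* $\mathcal S$ is a smooth one-dimensional submanifold of the plane that is closed as a subset. The *state* $w=(a,b)$ is the velocity at the end of the previous step. The *arc* of $w$ is the solution $p_0\cosh t+Rw\sinh t$. The step ends at the first time $T>0$ at which the arc meets $\mathcal S$. The position $p$ at that time is the *exit point*, and the velocity $w^+=P(w)$ is the next state. The step is *forward* if $w$, $p$ and $w^+$ are positive. The step map $P$ is defined on the states whose step is forward.

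This is the invariant step of [2], with $\mathcal S$ in place of the circle. The matrix $R$ accounts for the reversal of the $y$ axis at leg exchange. With $c=\cosh T$ and $s=\sinh T$,
$$p=R(sw-cp_*),\qquad w^+=R(cw-sp_*),\qquad cw^+-sp=Rw. \tag{1}$$
Differentiation gives
$$dp=sR\,dw+w^+dT,\qquad dw^+=cR\,dw+p\,dT. \tag{2}$$

**Definition 2.** (Gait) A *gait of period $n$* is a periodic orbit $w_1,\dots,w_n$ of $P$, of least period $n$, whose steps are transversal to $\mathcal S$ wherever they meet it. The exit point and duration of the step from $w_i$ are denoted by $p_i$ and $T_i$.

The map $P$ is smooth near a gait. The *synchronized states* of [2] are those with $ab=x_0y_0$ and $a>x_0$. The arc of such a state $w$ arrives at $p_*$ with velocity $w$.

### B. Neutrality of Periods One and Two

**Proposition 3.** *For any switching curve, a gait of period one or two belongs to a continuous one-parameter family of distinct gaits of period at most two. In particular, it is not asymptotically stable.*

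*Proof.* The solution of $\ddot p=p$ that goes from $q$ to $q'$ in time $T$ has initial and final velocities $v,v'$ determined by
$$v'+v=(q'-q)/k,\qquad v'-v=k(q'+q),\qquad k=\tanh(T/2).$$
Hence two arcs ending at $p_1$ and $p_2$ take $w_1$ to $w_2$ and back exactly when
$$\begin{aligned}
w_2+Rw_1&=(p_1-p_0)/k_1=R(p_2-p_0)/k_2,\\
w_2-Rw_1&=k_1(p_1+p_0)=-k_2R(p_2+p_0).
\end{aligned} \tag{3}$$
This includes period one. The second equality in each line is unchanged when $(k_1,k_2)$ is replaced by $(\sigma k_1,\sigma k_2)$. The first equalities then define states $w_1(\sigma)$ and $w_2(\sigma)$. For $\sigma$ near $1$, transversality ensures that their arcs first meet $\mathcal S$ at the same points $p_1,p_2$. These gaits are distinct because their durations differ. ∎

**Remark 4.** The endpoints of the steps do not move in this argument. It therefore also applies when the foot placement depends on the exit point, and when the two legs use different curves and placements.

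### C. Stabilization of Longer Periods

**Lemma 5.** *Consider a step of a gait. Let $e$ be tangent to $\mathcal S$ at its exit point $p$, and set $A=DP(w)R$. Then $Ae=ce$ and $Aw^+=Rw$. If $e=Rw$, then the range of $A$ is spanned by $Rw$, and $Ap=0$.*

*Proof.* In (2), $dT$ is determined by the condition that $dp$ be parallel to $e$. This gives $dT=0$ for $dw=Re$, and $dT=-s$ for $dw=Rw^+$. The two formulas follow from (1) and (2). If $e=Rw$, both basis vectors $e,w^+$ are sent to multiples of $Rw$, and $sAp=A(cw^+-Rw)=0$. ∎

**Lemma 6.** *A gait of period $n\ge3$ has an index $i$ with $w_i\times w_{i+2}\ne0$.*

*Proof.* For a forward step, let $u$ and $u^+$ be the unit vectors along $w$ and $w^+$. Taking the cross product of $Rw^+=cw-sp_*$ with $Ru^+$ gives
$$\tanh T=\alpha|w|,\qquad \alpha=\frac{Ru^+\times u}{Ru^+\times p_*}>0.$$
Consequently $|w^+|=|u/\alpha-p_*|\sinh T$. For fixed directions $u$ and $u^+$, the speed $|w^+|$ is thus a strictly increasing function of $|w|$.

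Suppose that $w_{i+2}$ is parallel to $w_i$ for every $i$. Then $|w_{i+2}|-|w_i|$ has the same sign for every $i$. Its sum over a period is zero, so $w_{i+2}=w_i$ and $n\le2$. ∎

**Proposition 7.** *Consider a gait of period $n\ge3$ whose exit points are distinct. The switching curve can be changed in arbitrarily small neighborhoods of three exit points so that the gait persists and $DP^n=0$ at one of its states. The gait is then asymptotically stable, and nearby orbits converge quadratically.*

*Proof.* By Lemma 6 we may number the states so that $w_1\times w_3\neq0$. At $p_1,p_2,p_3$ we prescribe the tangents
$$e_1=Rw_1,\qquad e_2=w_1-\beta w_3,\qquad e_3=Rw_3,\qquad
\beta=\frac{c_2\,(Rp_3\times w_1)}{s_2\,(Rp_3\times p_2)}. \tag{4}$$
The denominator of $\beta$ is positive. Each $e_i$ is transversal to the arriving arc, since $e_1\times w_2>0$, $e_2\times w_3=w_1\times w_3\ne0$, and $e_3\times w_4>0$.

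These tangents can be realized. A small neighborhood of $p_i$ meets no other step of the gait. It has coordinates $(u,\tau)$ in which the arriving arc is $\{u=0,\ \tau\le0\}$ and $\mathcal S$ is a graph $\tau=f(u)$ with $f(0)=0$. We change $f$ near $0$ to obtain the required slope, keeping $f(0)=0$. No earlier intersection is created.

For the new curve, $DP^3(w_1)=A_3RA_2RA_1R$. By Lemma 5, the range of $RA_1$ is spanned by $w_1$. By Lemma 5 and (1),
$$A_2w_1=c_2e_2+\beta Rw_2=c_2w_1-\beta s_2p_2.$$
The choice of $\beta$ makes this vector parallel to $Rp_3$. Since $A_3p_3=0$, we obtain $DP^3(w_1)=0$, and hence $DP^n(w_1)=0$. Therefore $|P^n(w)-w_1|=O(|w-w_1|^2)$. ∎

**Example 8.** Let $(x_0,y_0)=(89,161)$, for instance in millimeters. The following three steps satisfy (1) exactly, with $w_4=w_1$. The last column is given by (4), with $\beta=1150/963$.

| $i$ | $w_i$ | $T_i$ | $p_i$ | direction of $e_i$ |
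|---|---|---|---|---|
| 1 | $(203,43)$ | $\ln2$ | $(41,169)$ | $(203,-43)$ |
| 2 | $(187,67)$ | $\ln3$ | $(101,179)$ | $(26461,77041)$ |
| 3 | $(193,103)$ | $\ln3$ | $(109,131)$ | $(193,-103)$ |

No step passes through the exit point of another. Any switching curve that has these tangents at these points, and otherwise avoids the three steps, gives $DP^3(w_1)=0$.

**Corollary 9.** *Over all switching curves, the least period of an asymptotically stable gait is three.*

*Proof.* Combine Proposition 3 and Example 8. Scaling the two axes transfers the example to any $(x_0,y_0)$. ∎

## III. Semi-Global Self-Stabilization

In this section we show that a small notch in the circle of [2] can make one gait attract a prescribed compact set of states. Slow walkers gain energy on a slightly enlarged part of the circle. Fast walkers lose energy on a thin spur that points into the disc. Two outward pockets, which can be crossed only by nearly correct arcs, complete a period-three gait.

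### A. Alternative Coordinates

Assume $y_0>x_0$, and put $\Delta=y_0^2-x_0^2$ and $r_0^2=x_0^2+y_0^2$. Let $\mathcal C$ be the circle $|p|=r_0$, and let $F$ be its step map. The kinetic energy and the synchronization measure of [2] are
$$K(w)=|w|^2/2,\qquad L(w)=x_0y_0-ab.$$

**Definition 10.** $Z^+$ is the set of synchronized states with $a>y_0$, and $\mathcal B$ is the set of states whose orbits under $F$ converge to a point of $Z^+$.

By [2], or by (5) and (10) below, $\mathcal B$ is a neighborhood of $Z^+$. The set $Z^+$ is unbounded, and its lower endpoint is $w_f=(y_0,x_0)$, with energy $K_f=r_0^2/2$.

We fix a target $w_*\in Z^+$ with energy $K_*$, a compact set $Q\subset\mathcal B$, and a small disc $U$ about $p_*$ in the open first quadrant. In $U$ we use the coordinates
$$\xi=(x^2-x_0^2)/2,\qquad \zeta=(y^2-y_0^2)/2.$$
We also set $h=\xi+\zeta=(|p|^2-r_0^2)/2$, so that $\mathcal C=\{h=0\}$.

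**Lemma 11.** *Let $(x,y)$ be a point on the arc of $w$, let $w^+$ be the velocity there, and put $m=xy+x_0y_0$. Then*
$$K^+-K=h, \tag{5}$$
$$mL=(a^2-x_0^2)\zeta-(y_0^2-b^2)\xi, \tag{6}$$
$$mL^+=-(a^2+x_0^2)\zeta-(y_0^2+b^2)\xi-4\xi\zeta. \tag{7}$$

*Proof.* The quantities $\dot x^2-x^2$, $\dot y^2-y^2$ and $\dot x\dot y-xy$ are constant along an arc. Thus
$$(a^+)^2=a^2+2\xi,\qquad (b^+)^2=b^2+2\zeta,\qquad a^+b^++ab=m.$$
This gives (5), together with
$$\begin{aligned}
m(L-L^+)&=(a^+b^+)^2-(ab)^2=2a^2\zeta+2b^2\xi+4\xi\zeta,\\
m(L+L^+)&=(x_0y_0)^2-(xy)^2=-2x_0^2\zeta-2y_0^2\xi-4\xi\zeta.
\end{aligned}$$
Adding and subtracting proves (6) and (7). ∎

Choose $K_-\in(x_0y_0,K_f)$, and let $K_+$ exceed the maximum of $K$ on $Q\cup\{w_*\}$ by $1$. For small $L_0\le1$, the set
$$N=\{a>b>0,\quad K_-\le K\le K_+,\quad |L|\le L_0\}$$
is compact, and $(K,L)$ are coordinates on it. For $w\in N$, let $(\bar a,\bar b)\in N$ be the synchronized state of the same energy, and put $\kappa=y_0^2/\bar a^2$. Then $d\kappa/dK<0$, and $\kappa_*=\kappa(K_*)<1$. By (6), a synchronized arc lies on the line $\zeta=\kappa\xi$.

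Choose a small coordinate square $U_0$ about $p_*$ with closure in $U$, and then decrease $L_0$. By continuity, the arc of every $w\in N$ leaves the disc bounded by $\mathcal C$ in a fixed compact subset of $U_0$. Inside $U_0$ the arc is a single graph along which both $\xi$ and $\zeta$ increase.

We write $f\gtrsim g$ if $f$ is at least a positive constant times $g$, and $f\asymp g$ if also $g\gtrsim f$. Since $y_0^2-b^2=\kappa(a^2-x_0^2)+O(|L|)$, equation (6) gives
$$|\zeta-\kappa\xi|\asymp|L| \tag{8}$$
at every point of the arc in $U_0$. Substituting $\xi=h-\zeta$ in the linear terms of (6) and (7) gives
$$L^+=-\Lambda L+O(|h|),\qquad \Lambda=\frac{a^2-b^2-\Delta+4\xi}{a^2-b^2+\Delta}. \tag{9}$$
For a synchronized step ending at $p_*$, $\Lambda$ is the factor $\lambda$ of [2]. On $N$, the quantity $a^2-b^2$ lies between two positive constants. Hence, for $U_0$ small, there are constants $0<\theta<1$ and $C\ge1$ with
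$$|L^+|\le\theta|L|+C|h|. \tag{10}$$
Also $a^+>b^+>0$, because $a^2-b^2$ changes only by $2(\xi-\zeta)$.

### B. A Period-Three Gait Near a Synchronized Gait

**Lemma 12.** *For small $\epsilon>0$ there are three arcs $\gamma_1,\gamma_2,\gamma_3$ that take $w_1=w_*$ to $w_2$, $w_2$ to $w_3$, and $w_3$ to $w_1$. They satisfy $w_i=w_*+O(\epsilon)$, $p_i=p_*+O(\epsilon)$ and $w_1\times w_3\ne0$. The point $p_1$ lies on the line $\zeta=\kappa_*\xi$, and*
$$-\xi(p_1)\asymp h(p_2)\asymp h(p_3)\asymp L(w_2)\asymp\epsilon,\qquad L(w_3)=-L(w_2)+O(\epsilon^2). \tag{11}$$

*Proof.* Let $T$ be the duration of the synchronized step from $w_*=(a,b)$. Starting from $w_*$, take three steps of durations $T+t_i$. By (2), the final state is
$$w_*+(c^2t_1+t_3)p_*+ct_2Rp_*+O(|t|^2).$$
The vectors $p_*$ and $Rp_*$ are independent. For $t_1=-\epsilon$, the implicit function theorem therefore closes the orbit with $t_2=O(\epsilon^2)$ and $t_3=c^2\epsilon+O(\epsilon^2)$. By (1) and (2), up to $O(\epsilon^2)$,
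$$w_2=w_*-\epsilon p_*,\qquad w_3=w_*-\epsilon cRp_*,$$
$$p_1=p_*-\epsilon w_*,\qquad p_2=p_*-\epsilon sRp_*,\qquad p_3=p_*+\epsilon cRw_*.$$
To the same accuracy,
$$\xi(p_1)=-\epsilon x_0a,\qquad h(p_2)=\epsilon s\Delta,\qquad h(p_3)=\epsilon cx_0(a^2-y_0^2)/a,$$
$$L(w_2)=\epsilon(ay_0+bx_0),\qquad w_1\times w_3=\epsilon c(ay_0+bx_0).$$
Finally, $L(w_2)+L(w_3)$ is the value of $x_0y_0-xy$ at $p_2$, which is $O(\epsilon^2)$. ∎

We let $e_1,e_2,e_3$ be the tangents (4) for these arcs.

### C. The Switching Curve

The construction has a second parameter $\delta\le\epsilon^2$, which is chosen sufficiently small after $\epsilon$. Constants in $O$, $\gtrsim$ and $\asymp$ are independent of $\epsilon$ and $\delta$. Constants in $O_\epsilon$ may depend on $\epsilon$. Put
$$\eta=\delta^2,\qquad \nu_2=\delta^{4/5},\qquad \nu_3=\delta^{3/5}.$$
What matters is that $\eta\ll\nu_3^2\ll\delta\ll\nu_2\ll\nu_3$.

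**Definition 13.** (Notched Circle) The curve is assembled from three kinds of parts.

1. *Rim.* Let $0\le\chi\le1$ be smooth, supported in $U$, and equal to $1$ on $U_0$. The rim is the boundary of the enlarged disc $\{h<\eta\chi\}$.

2. *Spur.* Let $\hat e$ be the unit vector of the $(\xi,\zeta)$ plane that represents the direction $-e_1$ at $p_1$. Its first entry is negative and its second is positive. The spur $W$ is the polygonal line in this plane with vertices
$$p_1-\delta\hat e,\qquad p_1+\rho\epsilon\hat e,\qquad(-\rho\epsilon,0),\qquad(-\rho\epsilon,\rho\epsilon+\eta),$$
where $\rho>0$ is a small constant. The first vertex is the *tip*, and the last lies on the rim.

3. *Pockets.* For $i=2,3$, extend $\gamma_i$ beyond $p_i$, write it as $\zeta=\phi_i(h)$, and put $u_i=\zeta-\phi_i(h)$. Pocket $i$ is the union of a *neck* and a *chamber*,
$$\{|u_i|<\nu_i,\ 0<h\le\epsilon^2\}\ \cup\ \{|u_i|<\nu,\ \epsilon^2<h<h(p_i)+\sigma_iu_i\}.$$
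The slope $\sigma_i$ makes the end wall $h=h(p_i)+\sigma_iu_i$ tangent to $e_i$ at $p_i$. The width $\nu>0$ is independent of $\delta$ and satisfies $\nu(1+|\sigma_i|)\le\epsilon^2$.

Add the pockets to the enlarged disc and remove $W$. Then thicken $W$ and round the corners, removing only points within distance $\delta^3$ of $W$ or of a corner. Within distance $\delta/2$ of $p_1$, thicken $W$ only on the side away from the arriving arc $\gamma_1$. We obtain a domain $\Omega$ bounded by a smooth simple closed curve $\mathcal S$, which agrees with $\mathcal C$ outside $U$.

By (8) and (11), $|\zeta-\kappa_*\xi|\asymp\epsilon$ on the parts of $\gamma_2$ and $\gamma_3$ within $O(\epsilon)$ of $p_*$. By (6) the signs are opposite, so the pockets are disjoint. On $W$ the same quantity is at most a constant times $\rho\epsilon$. By checking the vertices, we can fix $\rho$ so small that the following hold.

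- **(W1)** $W$ is at distance $\gtrsim\epsilon$ from $\gamma_2$ and $\gamma_3$. We have $\xi\le-\rho\epsilon$ on $W$, and $\zeta\le0$ on its first two edges.
- **(W2)** The minimum of $\zeta-\kappa_*\xi$ on $W$ is attained at the tip, where $\kappa_*\xi-\zeta\asymp\delta$. On the last two edges, $\zeta-\kappa_*\xi\gtrsim\epsilon$.
- **(W3)** $\zeta-\xi\ge\rho\epsilon$ on $W$, and $\zeta-\xi\ge3\rho\epsilon$ at $p_1$.

The arcs of Lemma 12 thus form a gait $\Gamma$ of $\mathcal S$. Near $w_1$, let $G_1$ be the step map obtained by stopping on the line that contains the first edge of $W$. Near $w_2$ and $w_3$, define $G_2$ and $G_3$ by stopping on the end walls. These smooth maps do not depend on $\delta$. By the proof of Proposition 7,
$$G_3G_2G_1(w)=w_1+O_\epsilon(|w-w_1|^2). \tag{12}$$

The domain $\Omega$ contains $\{h<0\}$ apart from an $O(\epsilon)$-neighborhood of $p_*$, and $|h|=O(\epsilon)$ on $\mathcal S$. Hence every step from $N$ is forward and ends in $U_0$. By (10) it preserves $|L|\le L_0$. An orbit can therefore leave $N$ only when its energy leaves $[K_-,K_+]$.

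**Definition 14.** A step from $N$ is classified by the value of $h$ at its exit point. It is

- a *spur step* if $h<\eta/2$;
- a *rim step* if $\eta/2\le h\le\eta$;
- a *neck step* if $\eta<h\le2\epsilon^2$;
- a *chamber step* if $h>2\epsilon^2$.

Separately, a step is called *quiet* if $|L|+|h|\le M\eta$, where $M=6C/(1-\theta)$ and $L$ is evaluated at its initial state.

A spur step ends within $\delta^3$ of $W$. Neck and chamber steps end in the closure of a pocket.

### D. Convergence

We first describe the steps that pass near the gait $\Gamma$.

**Lemma 15.**

*(a) A neck or chamber step starts with $|L|\gtrsim\epsilon$.*

*(b) A chamber step in pocket $i$ starts within $O_\epsilon(\nu_i)$ of $w_i$ and satisfies $w^+=G_i(w)$. Conversely, a state within $O_\epsilon(\delta)$ of $w_2$, or within $O_\epsilon(\nu_2)$ of $w_3$, makes a chamber step. In particular, a chamber step in pocket 2 is followed by one in pocket 3.*

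*(c) A spur step from within $O_\epsilon(\nu_3)$ of $w_1$ satisfies $w^+=G_1(w)+O_\epsilon(\delta^3)$. If it is followed by a chamber step, then the orbit converges to $\Gamma$.*

*Proof.* (a) The arc enters pocket $i$ at a point with $h=\eta$ and $|u_i|\le\nu_i$. At this point $|\zeta-\kappa_*\xi|\asymp\epsilon$ and $\xi=\eta-\zeta$. Hence $|\zeta-\kappa\xi|\asymp\epsilon$, and (8) applies.

(b) The arc satisfies $|u_i|<\nu_i$ for $\epsilon^2/2\le h\le\epsilon^2$. By the mean value theorem, $|du_i/dh|\le4\nu_i/\epsilon^2$ at some point of this interval. There, its position and direction are within $O_\epsilon(\nu_i)$ of those at a point of $\gamma_i$.

Position and direction determine the state smoothly. Indeed, the velocity at the position $p$ is $(p\cosh t-p_0)/\sinh t$. Since $p$ and $p_0$ are independent, its direction determines $\cosh t$, and then $Rw=(p-p_0\cosh t)/\sinh t$. Thus $w=w_i+O_\epsilon(\nu_i)$. Since $\nu_i\ll\nu$, the arc ends on the end wall.

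The converse follows from (W1) and $\delta\ll\nu_2\ll\nu_3$.

(c) The arc is within $O_\epsilon(\nu_3)$ of the line $\zeta=\kappa_*\xi$. This line is transversal to the first edge of $W$, and by (W2) it stays away from the other edges. This proves the first claim, and shows that $w^+=w_2+O_\epsilon(\nu_3)$.

By (b), a chamber step from $w^+$ must be in pocket 2, and it is followed by one in pocket 3. By (12), the orbit returns to within $O_\epsilon(\nu_3^2+\delta^3)=O_\epsilon(\delta^{6/5})$ of $w_1$. Now consider the ball $|w-w_1|\le\delta^{11/10}$. Its arcs first meet $\mathcal S$ on the first edge of $W$, within $\delta/2$ of $p_1$. By (b), $P^3=G_3G_2G_1$ on this ball. Convergence follows from (12). ∎

For the remaining steps we use the function
$$V=K+\frac{|L|}{2C}.$$

**Lemma 16.**

*(a) A step that is neither quiet nor a chamber step lowers $V$ by at least $\eta$. If it starts with $|L|\gtrsim\epsilon$, it lowers $V$ by an amount $\gtrsim\epsilon$.*

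*(b) There is $J=O(\log(1/\eta))$ such that any $J$ consecutive rim steps include a quiet step.*

*Proof.* By (5) and (10),
$$V^+-V\le h+\tfrac12|h|-3|L|/M.$$
If $h\le\eta$, the right side is at most $2\eta-3(|h|+|L|)/M$, because $M\ge6$. This is less than $-\eta$ unless the step is quiet. If $h\le2\epsilon^2$ and $|L|\gtrsim\epsilon$, then $V-V^+\gtrsim\epsilon$. By Lemma 15(a), this covers the neck steps.

After $j$ consecutive rim steps, (10) gives $|L|\le\theta^j+M\eta/6$. Since a rim step has $|h|\le\eta\le M\eta/6$, part (b) follows. ∎

**Lemma 17.** *If an orbit makes a quiet step from a state of $N$ with $K\ge K_f-O(\epsilon)$, then it converges to $\Gamma$.*

*Proof.* *Step 1.* We show that any step with $|L|+|h|=O(\eta)$ starts with $K<K_*$. By (8), its arc is a graph $\zeta=\kappa\xi+O(\eta)$ that ends at $\xi=O(\eta)$. The arc therefore passes through every value that $\xi$ takes on $W$, without meeting $W$. The last vertex of $W$ lies above this graph. Since $W$ is connected, so does the tip. By (W2) and $\eta\ll\delta$, we get $(\kappa_*-\kappa)\xi>0$ at the tip. Since $\xi<0$ there, $\kappa>\kappa_*$, that is, $K<K_*$.

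*Step 2.* After the quiet step, $|L|\le CM\eta$ and $K\le K_*+M\eta$. By Lemma 15(a), only rim and spur steps are possible from such a state. By (10) and Step 1, a rim step preserves both bounds. It also raises $K$ by at least $\eta/2$. Hence a spur step eventually occurs from a state that satisfies both bounds.

At its exit point, (8) gives $\zeta-\kappa\xi=O(\eta)$. Properties (W1) and (W2) give $\xi\le-\rho\epsilon/2$ and $\zeta-\kappa_*\xi\ge-O(\delta)$. It follows that $\kappa\le\kappa_*+O_\epsilon(\delta)$, and so $K\ge K_*-O_\epsilon(\delta)$. The spur step thus starts within $O_\epsilon(\delta)$ of $w_1$. By Lemma 15(c), the next state is within $O_\epsilon(\delta)$ of $w_2$. By Lemma 15(b) it makes a chamber step, and Lemma 15(c) completes the proof. ∎

The next lemma shows that the spur cannot drain the energy of the walker. It uses the fact that the self-synchronization factor vanishes at $w_f$.

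**Lemma 18.** *If a step from $N$ takes the energy from $K\ge K_f$ to $K^+<K_f$, then the orbit converges to $\Gamma$.*

*Proof.* The step is a spur step. By (5)–(7), every spur step has $L$, $L^+$ and $K^+-K$ of order $O(\epsilon)$. The new state is therefore $w_f+O(\epsilon)$. In this proof, $o(\cdot)$ refers to $\epsilon\to0$, uniformly in $\delta$.

*Step 1.* Consider any spur step from a state within $\sqrt\epsilon$ of $w_f$. By (6) and (7), at the points of its arc within $O(\epsilon)$ of $p_*$,
$$2x_0y_0L=\Delta(\zeta-\xi)+o(\epsilon),\qquad 2x_0y_0L^+=-r_0^2(\zeta+\xi)+o(\epsilon). \tag{13}$$
Thus $\zeta-\xi$ is constant up to $o(\epsilon)$ on this part of the arc, and $L\asymp\epsilon$ by (W3).

We claim that $\zeta\le o(\epsilon)$ at the exit point. Suppose instead that $\zeta\ge t\epsilon$ there, for a fixed $t>0$ and small $\epsilon$. By (W1), the exit point is next to the last edge of $W$. So, up to $o(\epsilon)$, the value of $\zeta-\xi$ on the arc lies between $(\rho+t)\epsilon$ and $2\rho\epsilon$. By (W3), the arc passes below $p_1$ and above the vertex $(-\rho\epsilon,0)$. It must cross $W$ between these two points, where $\zeta\le0$. Since $\zeta$ increases along the arc, this crossing precedes the exit point, which is impossible.

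At the exit point we therefore have $-(\zeta+\xi)\ge\zeta-\xi-o(\epsilon)$. By (13),
$$L^+\ge\big(r_0^2/\Delta-o(1)\big)L.$$
Here $r_0^2/\Delta>1$, while $L\asymp\epsilon$ at every such step. Hence the number of consecutive such steps is bounded independently of $\epsilon$ and $\delta$.

*Step 2.* It follows that the first later step that is not a spur step starts at $w_f+O(\epsilon)$. Since $w_*\ne w_f$, it is not a chamber step, by Lemma 15(b). So $h=O(\epsilon^2)$ at its exit point, and $\xi=O(\epsilon)$ by (8). In (9) we then have $\Lambda=O(\epsilon)$, which gives $L^+=O(\epsilon^2)$.

By Step 1 and Lemma 15(a), a state within $\sqrt\epsilon$ of $w_f$ with $L=O(\epsilon^2)$ can only make a rim step. Rim steps preserve this bound on $L$, and $J$ of them change $K$ by at most $J\eta\ll\epsilon$. By Lemma 16(b) a quiet step occurs, and Lemma 17 applies. ∎

We can now prove the main result of this section.

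**Proposition 19.** *Let $y_0>x_0$ and $w_*\in Z^+$. Let $Q\subset\mathcal B$ be compact, and let $U$ be a neighborhood of $(x_0,y_0)$. There is a smooth simple closed switching curve, equal to the circle $\mathcal C$ outside $U$, with the following properties.*

*(i) It has a gait of period three through $w_*$, and $DP^3(w_*)=0$.*

*(ii) The orbit of every state in $Q$ consists of forward steps and converges to this gait.*

*The three states of the gait can be taken arbitrarily close to $w_*$.*

*Proof.* Take the curve of Definition 13, with $\epsilon$ small and then $\delta$ small. Lemma 12 and (12) give (i) and the last assertion. It remains to prove (ii).

*Step 1.* We show that every orbit from $Q$ enters the open set
$$N'=\{w\in N:\ |L|<L_0,\ K_f<K<K_+-\tfrac12\}.$$
This set is invariant under $F$, and every $F$-orbit from $Q$ enters it. By compactness, $F^{j}(Q)\subset N'$ for some $j$.

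Along the arc of a state in the domain of $F$, the function $h$ is strictly convex in time. It has simple zeros at the two ends of the step. By the description of $\Omega$ after (12), the step durations for $\mathcal S$ and $\mathcal C$ differ by $O(\epsilon)$, uniformly on compact subsets of this domain. Being forward is an open condition. Hence, for small $\epsilon$, $P^j$ is defined on $Q$ and $P^j(Q)\subset N'$. Note that $V<K_+$ on $N'$.

*Step 2.* Suppose that an orbit starting in $N'$ does not converge to $\Gamma$. By Lemmas 17 and 18, as long as it stays in $N$ it keeps $K\ge K_f$ and makes no quiet step. By Lemma 16(a), every step other than a chamber step then lowers $V$ by at least $\eta$. By Lemma 15(b), a chamber step leads to a state within $O(\epsilon)$ of $w_*$, where $V<K_+$. Thus $K_f\le K\le V<K_+$ for all time, and the orbit stays in $N$. Since $V$ is bounded below, there are infinitely many chamber steps.

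*Step 3.* By Lemma 15(b), some chamber step is in pocket 3, and it brings the orbit within $O_\epsilon(\nu_3)$ of $w_1$. From there only rim and spur steps are possible. Fewer than $J$ consecutive rim steps can occur, and by (5) and (10) they keep the state within $O_\epsilon(\nu_3)$ of $w_1$. A spur step follows, and it leads to a state $w_2+O_\epsilon(\nu_3)$.

By Lemma 15(c), the next step is not a chamber step. By (11) and Lemma 16(a), it leads to a state with $V(w_2)-V\gtrsim\epsilon$. The function $V$ keeps decreasing until the next chamber step. But by Lemma 15(b), that chamber step starts with
$$V\ge\min\{V(w_2),V(w_3)\}-O_\epsilon(\nu_3).$$
By (5) and (11), $V(w_3)-V(w_2)=h(p_2)+O(\epsilon^2)>0$, so the minimum is $V(w_2)$. For small $\delta$ this is a contradiction. ∎

If the curve need not be close to a circle, the restrictions $y_0>x_0$ and $a>y_0$ can be dropped for initial states near the synchronized family.

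**Corollary 20.** *Let $x_0,y_0>0$ be arbitrary. Let $Z_0$ be a compact set of synchronized states, and let $w_*\in Z_0$. There is a smooth simple closed switching curve with an asymptotically stable gait of period three that passes through $w_*$ and attracts a neighborhood of $Z_0$.*

*Proof.* Scaling the $y$ axis preserves the equations of motion, the form of the reset, and synchronization. Since $a>x_0$ on $Z_0$, we can scale so that $x_0<y_0<\min_{Z_0}a$. Then $Z_0\subset Z^+$. Apply Proposition 19 to a compact neighborhood of $Z_0$ in $\mathcal B$, and scale back. ∎

**Remark 21.** The step map of the notched circle is discontinuous, because some arcs graze the curve. Some discontinuity is unavoidable in results of this kind. Suppose that a connected set is attracted to an asymptotically stable gait of period $n$ and contains two of its states. If $P$ were continuous along all orbits from this set, then $\lim_jP^{nj}$ would be locally constant on it while taking two different values. A gait of period one would escape this argument, but Proposition 3 excludes it.

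## IV. Conclusion

We asked whether the neutral stability of the invariant gait of the 3D LIP can be removed by the switching curve alone. For forward, transversal gaits of period one or two, it cannot. For every such gait of longer period with distinct exit points, three explicit tangents make the linearized return map vanish. When $y_0>x_0$, a notch in the circle makes a single period-three gait attract any prescribed compact subset of $\mathcal B$. Impact losses, vertical oscillation and velocity feedback are therefore not necessary for regulating the speed of this model.

The curve of Section III is an existence construction. Its necks are narrow, one of its crossings is nearly tangential, and its transients can be long. Example 8 shows that local stabilization needs no small parameter. It remains to determine how large a basin can be obtained with a curve of limited curvature, and whether period-three gaits are useful for the 9-DOF biped of [2].
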